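# SHARP INTERFACE LIMITS OF THE SPHERE CONSTRAINED RELAXATION IN TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, sphere constraint, phase field, Γ-convergence, concentration, Stokes flow

**AMS subject classifications.** 49J45, 49Q10, 49Q20, 76D07

**Abstract.** Binary designs can be relaxed by keeping an $L^q$-sphere constraint and penalizing the bounds in $L^p$. We determine the limit of this relaxation for $H^\sigma$-regularization with $\frac12\le\sigma\le1$, where jumps are not admissible, and for $p,q$ between $1$ and the Sobolev exponent. If the regularization parameter decays at an explicit rate in the penalty parameter, global solutions converge along subsequences to designs that minimize the objective plus a function of the perimeter. This function is linear only for $\sigma=\frac12$. For $\sigma>\frac12$ it is a convex power if $q$ is below an explicit exponent $q^*$. Above $q^*$, on domains with tangent cones, it is a concave power, and solutions with a nontrivial limit develop a single unbounded spike. The results apply to Stokes flow.

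## 1. Introduction.

In topology optimization a shape $\Omega$ in a domain $D\subset\mathbb R^d$ is represented by the function $\chi_\Omega$ that equals $1$ on $\Omega$ and $-1$ elsewhere. A density $\rho$ is of this form exactly if it satisfies the bounds $|\rho|\le1$ and the sphere constraint $\int_D(|\rho|^q-1)\,dx=0$. Phase field methods impose the bounds and penalize the sphere constraint, see, e.g., [10]. Haubner, Neumann and Ulbrich [11] exchange these roles and study

$$\min_{\rho\in Y_{ad}}\ \bar j(\rho):=j(\rho)+\gamma\Upsilon_p(\rho)+\frac\eta2\|\rho\|_Y^2,\qquad \Upsilon_p(\rho):=\frac1p\int_D(|\rho|-1)_+^p\,dx, \tag{1.1}$$

where

$$Y_{ad}:=\Big\{\rho\in Y:\ g(\rho):=\tfrac12\int_D(\rho+1)\,dx-V\le0,\ \ \int_D(|\rho|^q-1)\,dx=0\Big\}.$$

Their objective $j$ is the potential power of a Stokes flow, as in [6]. The description of binary vectors by a box and a sphere is also used in integer programming [17].

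For fixed $\eta$ and $\gamma\to\infty$, solutions of (1.1) converge along subsequences to the best binary design in $Y$ [11, Theorem 5.1]. This is informative only if $Y$ allows for jumps. For $Y=H^\sigma(D)$ with $\sigma\ge\frac12$, the only feasible binary design is $\rho\equiv-1$. Moreover, [11, Remark 7.1 and Section 8] reports that $H^1$-regularization performs poorly, because an interfacial layer pushes the density out of $[-1,1]$. We ask what (1.1) approximates if $Y$ does *not* allow for jumps.

The mechanism is that the sphere constraint is a balance law:

$$\int_D(1-|\rho|^q)_+\,dx=\int_D(|\rho|^q-1)_+\,dx. \tag{1.2}$$

The intermediate values on the left are paid for by the overshoot on the right, which may be placed anywhere in $D$. It can be spread uniformly or concentrated in a spike. The cheaper option is decided by the exponent

$$q^*:=p+\frac{(p-1)\big(2d-p(d-2\sigma)\big)}{(2\sigma-1)d+p(d-2\sigma)}. \tag{1.3}$$

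For $d=2$ and $\sigma=1$ this is $q^*=3p-2$.

Let $\sigma\in[\frac12,1]$ and $1<p,q<2d/(d-2\sigma)$. Under Assumption 1 below and the scaling (2.3) of $\eta$, we prove that (1.1) Γ-converges to

$$\min_{|\Omega|\le V}\ j(\chi_\Omega)+\Psi(P(\Omega)), \tag{1.4}$$

where $P(\Omega)$ is the perimeter of $\Omega$ in $D$. For $\sigma=\frac12$, $\Psi$ is linear. For $\sigma>\frac12$ there are three regimes, of which the last two assume that $D$ has tangent cones.

| Regime | $\Psi(P)$ | Overshoot of global solutions if $P>0$ |
|---|---|---|
| $q<q^*$ | a power with exponent $>1$ | uniform |
| $q=q^*$ | has a kink at some $P_c>0$ | uniform for $P<P_c$, includes a spike for $P>P_c$ |
| $q>q^*$ | a power with exponent $<1$ | one spike |

For $H^1$-regularization and $p=q=2$, the scaling is $\eta\sim\gamma^{-1/2}$ and $\Psi$ is a multiple of $P^{4/3}$. For $H^1$-regularization on a rectangle, a spike can only sit in a corner.

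Sharp interface limits with a prescribed double well potential are well understood. We refer to [13] for $\sigma=1$, to [1, 2, 16] for nonlocal energies, to [7] for recent developments, and to [10] for Stokes flow. These limits are linear in the interfacial measure, and Section 3 is a variant of this theory. What is new here is the coupling (1.2), through which the width of the interface depends on the whole design, together with the resulting function $\Psi$, the exponent $q^*$ and the spike. Our treatment of concentration follows Lions [12], and boundary spikes are familiar from semilinear Neumann problems [14]. The transition at $q=q^*$ is analogous to droplet condensation [4, 5].

Section 2 states the assumptions and verifies them for Stokes flow. Sections 3 and 4 determine the cost of the two sides of (1.2). Section 5 contains the main theorems, and Section 6 evaluates $\Psi$. Section 7 treats two discretizations of the density.

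## 2. On the relaxed problem and its scaling.

For open $O\subset\mathbb R^m$ let

$$[v]_O^2:=\int_O\int_O\frac{|v(x)-v(y)|^2}{|x-y|^{m+2\sigma}}\,dy\,dx\quad(\sigma<1),\qquad [v]_O^2:=\int_O|\nabla v|^2\,dx\quad(\sigma=1).$$

We take $Y=H^\sigma(D)$ with $\|v\|_Y^2=\|v\|_{L^2(D)}^2+[v]_D^2$. We write $\tau:=2\sigma-1$ and $2^*:=2d/(d-2\sigma)\in(2,\infty]$. The set $\mathcal O_{ad}$ consists of all $\Omega\subset D$ with $P(\Omega)<\infty$ and $|\Omega|\le V$.

An open cone $C_x$ with vertex $0$ is a *tangent cone* of $D$ at $x\in\bar D$ if there is a $C^1$-diffeomorphism $\Phi$ on a neighborhood $O$ of $x$ with $\Phi(x)=0$, $\Phi'(x)=I$ and $\Phi(O\cap D)=\Phi(O)\cap C_x$. At interior points $C_x=\mathbb R^d$. Domains of class $C^1$ and Lipschitz polytopes have tangent cones everywhere.

**Assumption 1.**

- $D\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $0<V<|D|$, $\sigma\in[\frac12,1]$ and $p,q\in(1,2^*)$.
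- $j:L^1(D)\to\mathbb R\cup\{\infty\}$ is bounded from below, lower semicontinuous, and finite on $L^\infty(D)$. Moreover, $j(\rho_k)\to j(\rho)$ if $\rho_k\to\rho$ in $L^1(D)$ and $\rho_k\ge-2$.
- If $\sigma>\frac12$ and $q\ge q^*$, then $D$ has a tangent cone at every point of $\bar D$.

This assumption is in force from now on. The embeddings of $Y$ into $L^p(D)$, $L^q(D)$ and $L^2(D)$ are compact [9], and $-1\in Y_{ad}$. Hence (1.1) has a solution by the direct method.

**Lemma 2.1** (Stokes flow). *Let $d\in\{2,3\}$, $\mu>0$, $f\in L^2(D)^d$, and let $u_D\in H^{1/2}(\partial D)^d$ have zero flux. Let $\tilde\alpha:\mathbb R\to[0,\infty)$ be continuous and zero on $[1,\infty)$. With $U:=\{u\in H^1(D)^d:\operatorname{div}u=0,\ u|_{\partial D}=u_D\}$, the function*

$$j(\rho):=\inf_{u\in U}\int_D\frac12\tilde\alpha(\rho)|u|^2+\frac\mu2|\nabla u|^2-f\cdot u\,dx$$

*satisfies Assumption 1.*

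*Proof.* The set $U$ is non-empty, and the last two terms are coercive on it. Thus $j$ is bounded from below and finite on $L^\infty(D)$. Let $\rho_k\to\rho$ a.e. with $j(\rho_k)$ bounded. Almost minimizing velocities have a subsequence that converges weakly in $H^1$ and a.e., so Fatou's lemma gives lower semicontinuity. If $\rho_k\ge-2$, then $\tilde\alpha(\rho_k)$ is uniformly bounded. Dominated convergence for fixed $u$ then gives $\limsup j(\rho_k)\le j(\rho)$. ∎

Where the state equation of [11] is well posed, its solution attains this infimum. Hence $j$ is the reduced objective used there.

For $q>p$ we define

$$a:=\frac{d(q-p)}{2d-p(d-2\sigma)},\qquad b:=1-\frac{d-2\sigma}{d}\,a,\qquad r:=a+b. \tag{2.1}$$

Then $a,b>0$, $r>1$ and $2a+pb=q$. Furthermore, $pb-1-a\tau$ has the sign of $q^*-q$, and $p<q^*<2^*$. For $q\le p$ we put $a:=0$. Let

$$\beta:=\begin{cases}1/p&\text{if }q\le q^*,\\ b/(1+a\tau)&\text{if }q>q^*,\end{cases}\qquad \vartheta(\varepsilon):=\begin{cases}\varepsilon^\tau&\text{if }\sigma>\frac12,\\ 1/|\log\varepsilon|&\text{if }\sigma=\frac12.\end{cases} \tag{2.2}$$

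We consider parameters with

$$\gamma_k\to\infty,\qquad \varepsilon_k:=\gamma_k^{-\beta},\qquad \eta_k/\vartheta(\varepsilon_k)\to\eta_0\in(0,\infty), \tag{2.3}$$

and denote the corresponding objectives by $\bar j_k=j+R_k$. Note that $\gamma_k\varepsilon_k\to\infty$. Moreover, $\gamma_k\varepsilon_k^p=1$ if $q\le q^*$, and $\gamma_k\varepsilon_k^p\to\infty$ otherwise.

By compactness, $\|v\|_{L^2}^2\le\delta[v]_D^2+C_\delta\|v\|_{L^1}^2$ for every $\delta>0$. Since $\eta_k\to0$, it follows that

$$\eta_k\|v_k\|_{L^2(D)}^2\to0\quad\text{whenever }\|v_k\|_{L^1(D)}\text{ and }\eta_k[v_k]_D^2\text{ are bounded.} \tag{2.4}$$

## 3. On the cost of intermediate values.

Let $W(t):=1-|t|^q$ on $[-1,1]$. A *transition* is a function $w:\mathbb R\to[-1,1]$ with $w(t)=\operatorname{sign}t$ for large $|t|$. For $\sigma>\frac12$ let

$$m_\sigma:=\inf\Big\{[w]_{\mathbb R}^2\Big(\int_{\mathbb R}W(w)\,dt\Big)^\tau:\ w\text{ a transition},\ [w]_{\mathbb R}<\infty\Big\}.$$

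The expression is invariant under dilations, and by mollification smooth transitions suffice. It is bounded away from zero by Morrey's inequality $|w(s)-w(t)|\le C[w]_{\mathbb R}|s-t|^{\tau/2}$. For $\sigma=1$, the Cauchy–Schwarz inequality and the profile $w'=\sqrt{W(w)}$ give $m_1=(\int_{-1}^1\sqrt W)^2$.

Let $\omega_{d-1}$ be the volume of the unit ball of $\mathbb R^{d-1}$ and $S_\sigma:=\frac12\int_{\mathbb S^{d-1}}|\xi_1|^{2\sigma}d\xi$. We set

$$c_{1/2}:=8\omega_{d-1},\qquad c_\sigma:=S_\sigma m_\sigma\quad(\tfrac12<\sigma<1),\qquad c_1:=m_1 .$$

We use the following result of Ponce.

**Theorem 3.1** ([15, Theorem 1.2]). *Let $\varrho_k\ge0$ be radial with $\int\varrho_k=1$ and $\int_{|z|>\delta}\varrho_k\to0$ for all $\delta>0$. Let $(f_k)$ be bounded in $L^1(D)$ with*

$$\int_D\int_D\frac{|f_k(x)-f_k(y)|}{|x-y|}\varrho_k(x-y)\,dy\,dx\le B .$$

*Then $(f_k)$ is relatively compact in $L^1(D)$, and every limit $f$ satisfies $|Df|(D)\le B|\mathbb S^{d-1}|/(2\omega_{d-1})$.*

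In the next two lemmas, $(\varepsilon_k)$ is an arbitrary positive null sequence, and $M^0:=1$.

**Lemma 3.2** (Lower bound). *Let $\varphi_k\in Y$ with $|\varphi_k|\le1$ satisfy*

$$\vartheta(\varepsilon_k)[\varphi_k]_D^2\to L<\infty,\qquad \varepsilon_k^{-1}\int_DW(\varphi_k)\,dx\to M<\infty .$$

*Then a subsequence converges in $L^1(D)$ to some $\chi_\Omega$, and $LM^\tau\ge c_\sigma P(\Omega)^{2\sigma}$.*

*Proof.* *Step 1: The case $\sigma=1$.* For $\Theta(t):=\int_0^t\sqrt W$ we have $\int_D|\nabla\Theta(\varphi_k)|\le[\varphi_k]_D(\int_DW(\varphi_k))^{1/2}$. Compactness in $BV(D)$ and lower semicontinuity of the total variation give the claim.

*Step 2: Compactness for $\sigma<1$, and the case $\sigma=\frac12$.* Let $\chi_k:=\operatorname{sign}\varphi_k\in\{-1,1\}$. Then $|\varphi_k-\chi_k|^2\le W(\varphi_k)$, so $\|\varphi_k-\chi_k\|_{L^2}^2\le C\varepsilon_k$. Restrict the Gagliardo integral to $\varepsilon_k<|x-y|<1$. The triangle inequality and $|\chi_k(x)-\chi_k(y)|^2=2|\chi_k(x)-\chi_k(y)|$ give

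$$2\iint_{\varepsilon_k<|x-y|<1}\frac{|\chi_k(x)-\chi_k(y)|}{|x-y|^{d+2\sigma}}\le\big([\varphi_k]_D+C\varepsilon_k^{-\tau/2}\big)^2 .$$

Apply Theorem 3.1 with $\varrho_k(z)$ proportional to $|z|^{-d-\tau}$ on $\varepsilon_k<|z|<1$ and zero elsewhere. The normalizing integral is of order $\varepsilon_k^{-\tau}$ if $\tau>0$, and equals $|\mathbb S^{d-1}||\log\varepsilon_k|$ if $\tau=0$. Hence a subsequence converges in $L^1(D)$ and a.e. to some $\chi_\Omega$ with $P(\Omega)<\infty$. For $\tau=0$ we also obtain $2P(\Omega)\le L/(4\omega_{d-1})$, as claimed.

*Step 3: A one-dimensional bound for $\frac12<\sigma<1$.* For $\lambda>0$ put

$$E_k(w,O,\lambda):=\varepsilon_k^\tau[w]_O^2+\frac\lambda{\varepsilon_k}\int_OW(w),\qquad F(\lambda):=\min_{t>0}\,(m_\sigma t^{-\tau}+\lambda t)=F(1)\lambda^{\tau/(2\sigma)} .$$

Every transition satisfies $E_k(w,\mathbb R,\lambda)\ge F(\lambda)$. Suppose that $|w_k|\le1$ and that $w_k$ converges a.e. on an interval $J$ to a $\{-1,1\}$-valued function with $N$ jumps. We claim that

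$$\liminf E_k(w_k,J,\lambda)\ge NF(\lambda). \tag{3.1}$$

By superadditivity we may assume that $J=(-\ell,\ell)$, that the limit is $\operatorname{sign}t$, and that the energies are bounded. Fix $\delta\in(0,1)$. By Chebyshev's inequality, for large $k$ there are points $t_k^\pm$ with $\pm t_k^\pm\in(\ell/2,\ell)$, $\pm w_k(t_k^\pm)\ge1-\delta$ and

$$\int_J\frac{|w_k(t_k^\pm)-w_k(t)|^2}{|t_k^\pm-t|^{1+2\sigma}}\,dt\le C\varepsilon_k^{-\tau},$$

where $C$ does not depend on $\delta$. Let $\bar w_k$ equal $w_k$ between $t_k^-$ and $t_k^+$, continued by the constants $w_k(t_k^\pm)$. Since $|s|^{-2\sigma}\le\delta|s|^{-1-2\sigma}+\delta^{-2\sigma}$, we get

$$[\bar w_k]_{\mathbb R}^2\le[w_k]_J^2+C+\frac1\sigma\sum_\pm\int_J\frac{|w_k(t_k^\pm)-w_k(t)|^2}{|t_k^\pm-t|^{2\sigma}}\,dt\le[w_k]_J^2+C\delta\varepsilon_k^{-\tau}+C_\delta .$$

The truncation of $\bar w_k/(1-\delta)$ to $[-1,1]$ is a transition, and its $W$-integral is at most $\int_JW(w_k)$. Thus $(1-\delta)^2F(\lambda)\le\liminf E_k(w_k,J,\lambda)+C\delta$, and (3.1) follows.

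*Step 4: Slicing.* Let $B\subset D$ be a ball and $e$ a unit vector. Denote by $\varphi_k^{\xi,y}$ and $B^{\xi,y}$ the restrictions to the line $y+\mathbb R\xi$. Polar coordinates give

$$E_k(\varphi_k,B,S_\sigma\lambda)=\frac12\int_{\mathbb S^{d-1}}\int_{\xi^\perp}E_k\big(\varphi_k^{\xi,y},B^{\xi,y},\lambda|\xi\cdot e|^{2\sigma}\big)\,dy\,d\xi .$$

Let $n$ be the normal on the reduced boundary $\partial^*\Omega$. The number of jumps of $\chi_\Omega$ in $B^{\xi,y}$, integrated over $y$, equals $\int_{B\cap\partial^*\Omega}|\xi\cdot n|\,d\mathcal H^{d-1}$ [3, Section 3.11]. Moreover,

$$\frac12\int_{\mathbb S^{d-1}}|\xi\cdot e|^\tau|\xi\cdot n|\,d\xi\ge\frac12\int_{\mathbb S^{d-1}}|\xi\cdot e|^\tau\operatorname{sign}(\xi\cdot e)\,\xi\cdot n\,d\xi=S_\sigma\,e\cdot n .$$

Fatou's lemma, (3.1) and the best choice of $e$ yield

$$\liminf E_k(\varphi_k,B,S_\sigma\lambda)\ge S_\sigma F(\lambda)\Big|\int_{B\cap\partial^*\Omega}n\,d\mathcal H^{d-1}\Big| .$$

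Sum over finitely many disjoint balls. By Besicovitch's differentiation and covering theorems, the supremum of the resulting sums gives

$$L+S_\sigma\lambda M\ge S_\sigma F(\lambda)P(\Omega)\qquad\text{for all }\lambda>0 .$$

If $M=0$, then $\lambda\to\infty$ shows $P(\Omega)=0$. If $M,P(\Omega)>0$, choose $\lambda$ such that the minimum defining $F(\lambda)$ is attained at $t=M/P(\Omega)$. ∎

Applied to a constant sequence, the lemma confirms that $\pm1$ are the only binary elements of $Y$.

**Lemma 3.3** (Upper bound). *Let $\Omega\in\mathcal O_{ad}$, $x_0\in\bar D$ and $M,\delta>0$. There are $\Omega'\subset D$ with $|\Omega'|<V$ and $|\Omega'\triangle\Omega|<\delta$, and functions $\varphi_k\to\chi_{\Omega'}$ a.e., with the following properties. For large $k$, $\varphi_k$ is smooth, $|\varphi_k|\le1$, and $\varphi_k=1$ on a fixed neighborhood of $x_0$. Moreover,*

$$\limsup\frac1{\varepsilon_k}\int_DW(\varphi_k)\,dx<M,\qquad \limsup\vartheta(\varepsilon_k)[\varphi_k]_D^2\le c_\sigma P(\Omega)^{2\sigma}M^{-\tau}+\delta .$$

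*Proof.* Fix $P'>P(\Omega)$. After removing a small ball from $\Omega$ if necessary, we have $|\Omega|<V$. Extend the indicator function of $\Omega$ to a compactly supported $f\in BV(\mathbb R^d;[0,1])$ with $|Df|(\partial D)=0$ [3, Proposition 3.21]. Take the maximum with the indicator function of a small ball around $x_0$, and mollify. By Sard's theorem and the coarea formula, some superlevel set $E\ni x_0$ is smooth and satisfies

$$P_E:=\mathcal H^{d-1}(\partial E\cap\bar D)<P',$$

while $\Omega':=E\cap D$ has the required properties.

Let $w$ be a smooth transition with $\int W(w)=M/P'$. We take $w$ almost optimal for $m_\sigma$ if $\sigma>\frac12$, and monotone if $\sigma=\frac12$. Set $\varphi_k:=w(d_E/\varepsilon_k)$, where $d_E$ is the signed distance to $\partial E$, positive in $E$. Tubular coordinates give $\limsup\varepsilon_k^{-1}\int_DW(\varphi_k)\le P_EM/P'<M$. For $\sigma=1$ they also give $\limsup\varepsilon_k[\varphi_k]_D^2\le P_E[w]_{\mathbb R}^2$.

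For $\sigma<1$ let $T_k(z):=\int_D|\varphi_k(x+z)-\varphi_k(x)|^2dx$. Then $T_k(z)\le C\min\{|z|^2/\varepsilon_k,|z|,1\}$. If $\sigma>\frac12$, we use

$$\varepsilon_k^\tau[\varphi_k]_D^2\le\int_{\mathbb R^d}\frac{T_k(\varepsilon_kz)}{\varepsilon_k|z|^{d+2\sigma}}\,dz,\qquad \limsup\frac{T_k(\varepsilon_kz)}{\varepsilon_k}\le\int_{\partial E\cap\bar D}\int_{\mathbb R}|w(t+z\cdot n)-w(t)|^2\,dt\,d\mathcal H^{d-1}.$$

The integrand in $z$ has an integrable majorant. Hence $\limsup\varepsilon_k^\tau[\varphi_k]_D^2\le S_\sigma P_E[w]_{\mathbb R}^2$. For all $\sigma>\frac12$, the choice of $w$ makes $[w]_{\mathbb R}^2$ arbitrarily close to $m_\sigma(P'/M)^\tau$.

If $\sigma=\frac12$, fix $\theta>0$ and let $D_\theta$ be the closed $\theta$-neighborhood of $D$. The ranges $|z|<\varepsilon_k$ and $|z|>\theta$ contribute a bounded amount to $\int T_k(z)|z|^{-d-1}dz$. In between, $T_k(z)\le2\int_{D_\theta}|z\cdot\nabla\varphi_k|$. Therefore

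$$\limsup\frac{[\varphi_k]_D^2}{|\log\varepsilon_k|}\le4\omega_{d-1}\limsup\int_{D_\theta}|\nabla\varphi_k|\le8\omega_{d-1}\mathcal H^{d-1}(\partial E\cap D_\theta),$$

and we let $\theta\to0$. In all cases the claim follows by taking $P'$ close to $P(\Omega)$. ∎

## 4. On the cost of violating the bounds.

We return to the scaling (2.3) and put

$$G_k(v):=\frac{\eta_k}2[v]_D^2+\frac{\gamma_k}p\int_D|v|^p\,dx .$$

For $q>p$ let $t_k:=\eta_k^{-a}\gamma_k^{-b}$. By (2.2) and (2.3),

$$\sigma>\tfrac12:\quad \frac{t_k}{\varepsilon_k}\to\begin{cases}0&\text{if }q<q^*,\\ \eta_0^{-a}&\text{if }q\ge q^*.\end{cases} \tag{4.1}$$

If $\sigma=\frac12$, then $t_k\le C\varepsilon_k|\log\varepsilon_k|^a$, and $t_k/\varepsilon_k\to\infty$ for $q\ge q^*$.

For $q>p$, a *test function* on a cone $\mathcal C$ is a nonzero $\phi\ge0$ in $H^\sigma(\mathcal C)\cap L^q(\mathcal C)$ with bounded support. Define

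$$Q(\phi):=\frac{\int_{\mathcal C}\phi^q}{\big(\frac12[\phi]_{\mathcal C}^2+\frac1p\int_{\mathcal C}\phi^p\big)^r},\qquad K(\mathcal C):=\sup_\phi Q(\phi).$$

Up to normalization, $K(\mathcal C)$ is the best Gagliardo–Nirenberg constant of the cone. If $D$ has tangent cones everywhere, let $K_D:=\sup_{x\in\bar D}K(C_x)$.

**Lemma 4.1** (Spikes). *Let $q>p$.*

(i) *For all $v\in Y$ we have $\int_D|v|^q\le Ct_k\big(G_k(v)+\eta_k\|v\|_{L^2}^2\big)^r$.*

(ii) *Let $C_x$ be a tangent cone at $x$, $\phi$ a test function on it, and $e>0$. There are $v_k\ge0$ in $Y$, with supports shrinking to $x$, such that $G_k(v_k)\to e$ and $t_k^{-1}\int_Dv_k^q\to Q(\phi)e^r$. In particular, $K(C_x)$ is bounded independently of $x$.*

(iii) *Let $C_x$ be a tangent cone at $x$ and $\delta>0$. For all $v\ge0$ in $Y$ that vanish outside a sufficiently small neighborhood of $x$,*

$$\int_Dv^q\le(1+\delta)K(C_x)\,t_k\big(G_k(v)+C_\delta\eta_k\|v\|_{L^2}^2\big)^r .$$

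*Proof.* Assertion (i) follows from the Gagliardo–Nirenberg inequality $\int_D|v|^q\le C\|v\|_Y^{2a}\|v\|_{L^p}^{pb}$. For $d>2\sigma$ this is Hölder's inequality combined with $Y\hookrightarrow L^{2^*}(D)$, and for $d=2$, $\sigma=1$ it is classical.

For $c>0$ define $y_k,\ell_k>0$ by $\eta_ky_k^2\ell_k^{d-2\sigma}=\gamma_ky_k^p\ell_k^d=c$. Then

$$\ell_k^{\,2d-p(d-2\sigma)}=c^{2-p}\eta_k^p\gamma_k^{-2}\to0,\qquad y_k^q\ell_k^d=t_kc^r .$$

Hence $\phi_k:=y_k\phi(\cdot/\ell_k)$ satisfies

$$\frac{\eta_k}2[\phi_k]_{C_x}^2+\frac{\gamma_k}p\int\phi_k^p=c\Big(\frac12[\phi]_{C_x}^2+\frac1p\int\phi^p\Big),\qquad \int\phi_k^q=t_kc^r\int\phi^q,$$

and $\eta_k\|\phi_k\|_{L^2}^2\to0$. Since $\phi\mapsto\phi_k$ is a bijection of the test functions, the inequality in (iii) holds on the cone with $\delta=0$ and without the $L^2$-term.

The chart $\Phi$ is $(1+\delta)$-bi-Lipschitz on a small ball around $x$. Let $v$ vanish outside the concentric ball of half the radius. Then the Lebesgue norms of $v$ and $v\circ\Phi^{-1}$ agree up to a factor $1+O(\delta)$. Their squared seminorms agree up to such a factor and an additive term $C_\delta\|v\|_{L^2}^2$, which accounts for pairs of points that are not both in the ball. This proves (iii). It also proves (ii), with $v_k:=\phi_k\circ\Phi$ and a suitable $c$. The bound on $K(C_x)$ then follows from (i). ∎

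For $\sigma>\frac12$, let $\mathcal M$ be the set of all $(M_1,M_2)\in[0,\infty)^2$ such that $M_2=0$ if $q<q^*$ and $M_1=0$ if $q>q^*$. Define

$$A_0:=\frac{\eta_0c_\sigma}2,\qquad A_1:=\frac1{pq^p|D|^{p-1}},\qquad A_2:=\Big(\frac{\eta_0^a}{K_D}\Big)^{1/r}. \tag{4.2}$$

Terms containing $A_2$ are omitted if $q<q^*$. Let $Z(t):=(1+t)^q-1$.

**Lemma 4.2** (Distribution of the overshoot). *Let $v_k\ge0$ with $G_k(v_k)$ bounded. If $\sigma=\frac12$, then $\int_DZ(v_k)\le C\varepsilon_k|\log\varepsilon_k|^a$. If $\sigma>\frac12$, then along a subsequence*

$$\varepsilon_k^{-1}Z(v_k)\,dx\rightharpoonup^*f\,dx+\nu\quad\text{as measures on }\bar D,$$

*where $f\ge0$ is in $L^p(D)$ and $\nu\ge0$ is atomic. The pair $(M_1,M_2):=(\int_Df,\nu(\bar D))$ lies in $\mathcal M$, and*

$$\lim G_k(v_k)\ge A_1M_1^p+A_2M_2^{1/r}. \tag{4.3}$$

*If equality holds, then $f$ is constant, and either $\nu=0$ or $\nu=M_2\delta_{x_0}$ with $K(C_{x_0})=K_D$.*

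*Proof.* *Step 1: Splitting.* Write $t':=\min\{t,1\}$ and $t'':=(t-1)_+$. Then

$$G_k(v_k)\ge\frac{\gamma_k}p\int_D(v_k')^p+G_k(v_k''). \tag{4.4}$$

Considering $t\to0$ and $t\to\infty$, we find for every $\delta>0$ a constant $C_\delta$ with

$$|Z(t)-qt'-(t'')^q|\le\delta\big(t'+(t'')^q\big)+C_\delta t^p\qquad(t\ge0). \tag{4.5}$$

We have $\int_Dv_k^p\le C/\gamma_k=o(\varepsilon_k)$. The functions $f_k:=qv_k'/\varepsilon_k$ satisfy $\|f_k\|_{L^p}^p\le C/(\gamma_k\varepsilon_k^p)$. They are therefore bounded in $L^p(D)$, and tend to zero if $q>q^*$.

The measures $\nu_k:=\varepsilon_k^{-1}(v_k'')^q\,dx$ have mass $o(1)$ if $q\le p$. If $q>p$, their mass is at most $Ct_k/\varepsilon_k$ by Lemma 4.1(i) and (2.4). This settles the case $\sigma=\frac12$.

For $\sigma>\frac12$, pass to a subsequence such that $f_k\rightharpoonup f$, $\nu_k\rightharpoonup^*\nu$, and all terms in (4.4) converge. By (4.1), $\nu=0$ if $q<q^*$. By (4.5), $f\,dx+\nu$ is the asserted limit.

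*Step 2: The diffuse part.* If $q\le q^*$, then Jensen's inequality gives

$$\lim\frac{\gamma_k}p\int_D(v_k')^p\ge\frac1{pq^p}\int_Df^p\ge A_1M_1^p .$$

Equality in the last step holds only for constant $f$.

*Step 3: The concentrated part.* Let $q\ge q^*$. Denote by $e_\sigma(v)$ the function $|\nabla v|^2$ if $\sigma=1$, and the inner integral in $[v]_D^2$ otherwise. Along a further subsequence,

$$\Big(\frac{\eta_k}2e_\sigma(v_k'')+\frac{\gamma_k}p(v_k'')^p\Big)dx\rightharpoonup^*\Lambda,\qquad \Lambda(\bar D)=\lim G_k(v_k'').$$

For Lipschitz $\zeta$ with $0\le\zeta\le1$ we have $[\zeta v]_D\le(\int_D\zeta^2e_\sigma(v))^{1/2}+C_\zeta\|v\|_{L^2}$. With (2.4) this gives $\limsup G_k(\zeta v_k'')\le\Lambda(\operatorname{supp}\zeta)$.

Apply Lemma 4.1(i) to $\zeta v_k''$. We obtain $\nu(E)\le C\Lambda(E)^r$, first for compact and then for Borel sets $E$. The non-atomic part of $\Lambda$ can be divided into finitely many pieces of arbitrarily small measure. Since $r>1$, $\nu$ is therefore carried by the atoms of $\Lambda$. Lemma 4.1(iii), with the support of $\zeta$ shrinking to $x$, gives $\nu(\{x\})\le\eta_0^{-a}K(C_x)\Lambda(\{x\})^r$. Hence

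$$M_2\le\eta_0^{-a}\sum_xK(C_x)\Lambda(\{x\})^r\le\eta_0^{-a}K_D\Lambda(\bar D)^r .$$

If $M_2>0$, equality forces $\Lambda$ to be a single atom at a point with $K(C_x)=K_D$. Together with (4.4) and Step 2, this proves the lemma. ∎

## 5. Limit considerations for increasing penalty parameter.

For $\sigma=\frac12$ let $\Psi(P):=4\omega_{d-1}\eta_0P$. For $\sigma>\frac12$ let

$$\Psi(P):=\inf_{(M_1,M_2)\in\mathcal M\setminus\{0\}}\ \frac{A_0P^{2\sigma}}{(M_1+M_2)^\tau}+A_1M_1^p+A_2M_2^{1/r}. \tag{5.1}$$

The three terms are the costs of the interface, of a uniform overshoot, and of a spike.

**Theorem 5.1** (Sharp interface limit). *Let Assumption 1 and (2.3) hold.*

(i) *If $\rho_k\in Y_{ad}$ and $\bar j_k(\rho_k)$ is bounded, then a subsequence converges in $L^{\max\{p,q\}}(D)$ to $\chi_\Omega$ with $\Omega\in\mathcal O_{ad}$. Along every such subsequence, $\liminf\bar j_k(\rho_k)\ge j(\chi_\Omega)+\Psi(P(\Omega))$.*

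(ii) *For every $\Omega\in\mathcal O_{ad}$ there are $\rho_k\in Y_{ad}$ with $\rho_k\to\chi_\Omega$ in $L^1(D)$ and $\limsup\bar j_k(\rho_k)\le j(\chi_\Omega)+\Psi(P(\Omega))$.*

(iii) *The optimal values of (1.1) converge to that of (1.4). Every sequence of global solutions has a subsequence that converges in $L^{\max\{p,q\}}(D)$ to a solution of (1.4).*

*Proof.* *Step 1: Compactness and lower bound.* Let $\varphi_k$ be the truncation of $\rho_k$ to $[-1,1]$, and let $v_k:=(|\rho_k|-1)_+$. Both $\varphi_k$ and $\rho_k-\varphi_k$ are nondecreasing functions of $\rho_k$, and $v_k=|\rho_k-\varphi_k|$. Thus $[\rho_k]_D^2\ge[\varphi_k]_D^2+[v_k]_D^2$. Together with (1.2), this gives

$$R_k(\rho_k)\ge\frac{\eta_k}2[\varphi_k]_D^2+G_k(v_k),\qquad \int_DW(\varphi_k)=\int_DZ(v_k). \tag{5.2}$$

The left-hand side of the inequality is bounded because $j$ is bounded from below. Pass to a subsequence with $\vartheta(\varepsilon_k)[\varphi_k]_D^2\to L$.

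If $\sigma>\frac12$, apply Lemma 4.2 and then Lemma 3.2 with $M=M_1+M_2$. We obtain $\varphi_k\to\chi_\Omega$ along a subsequence. If $M=0$, then $P(\Omega)=0$, and $\Psi(0)=0$. Otherwise

$$\liminf R_k(\rho_k)\ge\frac{A_0P(\Omega)^{2\sigma}}{(M_1+M_2)^\tau}+A_1M_1^p+A_2M_2^{1/r}\ge\Psi(P(\Omega)). \tag{5.3}$$

If $\sigma=\frac12$, apply Lemma 3.2 with $\varepsilon_k':=\varepsilon_k|\log\varepsilon_k|^a$. Since $\vartheta(\varepsilon_k')/\vartheta(\varepsilon_k)\to1$, we again obtain $\liminf R_k(\rho_k)\ge\Psi(P(\Omega))$.

Moreover, $\int v_k^p\to0$ and $\int v_k^q\le\int Z(v_k)\to0$. Hence $\rho_k\to\chi_\Omega$ in $L^{\max\{p,q\}}(D)$, and $|\Omega|\le V$. The argument applies to every subsequence, so lower semicontinuity of $j$ gives (i).

*Step 2: Choice of the spike.* Fix $\delta>0$. If $\sigma>\frac12$, fix any $(M_1,M_2)\in\mathcal M\setminus\{0\}$. If $\sigma=\frac12$, take $(M_1,M_2)=(\delta,0)$ for $q\le q^*$ and $(0,\delta)$ for $q>q^*$.

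If $M_2=0$, let $v_k:=0$ and $e:=0$, and let $x_0$ be arbitrary. Otherwise we take $v_k$ from Lemma 4.1(ii) with the following data:

- For $\sigma>\frac12$, choose $x_0$ and $\phi$ with $Q(\phi)$ close to $K_D$, and define $e$ by $\eta_0^{-a}Q(\phi)e^r=M_2$. We can achieve $e\le A_2M_2^{1/r}+\delta$.
- For $\sigma=\frac12$, choose $x_0\in D$, any $\phi$, and $e:=\delta$.

In all cases

$$G_k(v_k)\to e,\qquad v_k\to0\text{ in }L^q(D),\qquad \liminf\varepsilon_k^{-1}\int_Dv_k^q\ge M_2 .$$

*Step 3: The constraints.* Take $\Omega'$ and $\varphi_k$ from Lemma 3.3 with $M=M_1+M_2$. Define

$$\rho_k:=s_k(\varphi_k+v_k),\qquad s_k:=\Big(|D|\Big/\int_D|\varphi_k+v_k|^q\Big)^{1/q}.$$

The sphere constraint holds, $s_k\to1$, and $\rho_k\to\chi_{\Omega'}$ in $L^1(D)$. Since $|\Omega'|<V$, we have $\rho_k\in Y_{ad}$ for large $k$. Since $\rho_k\ge-s_k$, Assumption 1 gives $j(\rho_k)\to j(\chi_{\Omega'})$.

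For large $k$, $\varphi_k=1$ on the support of $v_k$. Therefore

$$\int_D|\varphi_k+v_k|^q\ge|D|-\int_DW(\varphi_k)+\int_Dv_k^q\ge|D|-M_1\varepsilon_k ,$$

so that $s_k\le(1-M_1\varepsilon_k/|D|)^{-1/q}$. If $M_1=0$, then $s_k\le1$. If $M_1>0$, then $\gamma_k\varepsilon_k^p=1$. In both cases

$$\limsup\frac{\gamma_k}p|D|(s_k-1)_+^p\le A_1M_1^p .$$

*Step 4: The energy.* We have $(|\rho_k|-1)_+\le(s_k-1)_++s_kv_k$, and the support of $v_k$ has measure $o(1)$. Minkowski's inequality on this support gives

$$\gamma_k\Upsilon_p(\rho_k)\le A_1M_1^p+\frac{\gamma_k}p\int_Dv_k^p+o(1).$$

The support of $v_k$ keeps a fixed distance from $\{\varphi_k\ne1\}$. Hence the mixed term in $[\varphi_k+v_k]_D^2$ is $O(\|v_k\|_{L^1})$. With (2.4) we conclude that

$$\limsup R_k(\rho_k)\le A_0P(\Omega)^{2\sigma}(M_1+M_2)^{-\tau}+\frac{\eta_0\delta}2+A_1M_1^p+e ,$$

where $A_0=\eta_0c_\sigma/2$ also for $\sigma=\frac12$. Let $\delta\to0$, and for $\sigma>\frac12$ take the infimum over $(M_1,M_2)$. Since $j(\chi_{\Omega'})\to j(\chi_\Omega)$, a diagonal sequence proves (ii).

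Assertion (iii) follows from (i) and (ii). ∎

**Theorem 5.2** (Structure of solutions). *Let Assumption 1 and (2.3) hold with $\sigma>\frac12$. Let $\rho_k$ be global solutions of (1.1) with $\rho_k\to\chi_\Omega$ in $L^1(D)$ and $P(\Omega)>0$. Then, along a subsequence,*

$$\frac1{\varepsilon_k}(|\rho_k|^q-1)_+\,dx\rightharpoonup^*\frac{M_1}{|D|}\,dx+M_2\delta_{x_0},$$

*where $(M_1,M_2)$ attains the infimum (5.1) for $P=P(\Omega)$ and $x_0\in\bar D$. If $M_2>0$, which is always the case for $q>q^*$, then $K(C_{x_0})=K_D$ and, for some $c>0$,*

$$\|\rho_k\|_{L^\infty(D)}\ge c\,\gamma_k^{(1-\beta)/(q-p)}\to\infty .$$

*Proof.* We have $\bar j_k(\rho_k)\to j(\chi_\Omega)+\Psi(P(\Omega))$, and the lower bounds for $j$ and $R_k$ hold separately. Hence $R_k(\rho_k)\to\Psi(P(\Omega))$, so equality holds in (5.3) and (4.3). Since $Z(v_k)=(|\rho_k|^q-1)_+$, Lemma 4.2 identifies the limit measure and $x_0$. If $M_2>0$, then $q>p$, and for large $k$

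$$\tfrac12M_2\varepsilon_k\le\int_Dv_k^q\le\|v_k\|_{L^\infty}^{q-p}\int_Dv_k^p\le C\gamma_k^{-1}\|v_k\|_{L^\infty}^{q-p}.\qquad∎$$

The scaling (2.3) cannot be changed without losing either the design or the regularization.

**Corollary 5.3** (Other scalings). *Let Assumption 1 hold, let $\gamma_k\to\infty$, and let $(\eta_k)$ be bounded. If $\eta_k/\vartheta(\varepsilon_k)\to\infty$, then global solutions converge to $-1$. If $\eta_k/\vartheta(\varepsilon_k)\to0$, then $\limsup\min_{Y_{ad}}\bar j_k\le\inf_{\Omega\in\mathcal O_{ad}}j(\chi_\Omega)$.*

*Proof.* The objective is monotone in $\eta$. For fixed $P>0$, $\Psi(P)$ tends to $\infty$ as $\eta_0\to\infty$ and to $0$ as $\eta_0\to0$. In the first case the optimal values are at most $\bar j_k(-1)\le C$. Theorem 5.1(i), applied for every $\eta_0$, shows that all limits have zero perimeter. Since $V<|D|$, they equal $-1$. The second case follows from Theorem 5.1(ii) with $\eta_0\to0$. ∎

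*Remark 5.4.* The hypothesis $P(\Omega)>0$ holds for small $\eta_0$ as soon as some admissible shape has a lower value of $j$ than $\rho\equiv-1$. In Lemma 2.1 this is the case if $u_D\ne0$ and $\tilde\alpha(-1)>0$. Indeed, turning a small ball in which the flow is nonzero into fluid strictly decreases $j$.

## 6. Choice of $\sigma$, $p$ and $q$.

**Lemma 6.1** (Form of $\Psi$). *Let $\sigma>\frac12$. Put $(s,A):=(p,A_1)$ if $q<q^*$ and $(s,A):=(1/r,A_2)$ if $q>q^*$. Then*

$$\Psi(P)=(s+\tau)\Big(\frac{A_0}s\Big)^{\frac s{s+\tau}}\Big(\frac A\tau\Big)^{\frac\tau{s+\tau}}P^{\frac{2\sigma s}{s+\tau}} . \tag{6.1}$$

*The exponent of $P$ is larger than $1$ for $q<q^*$ and smaller than $1$ for $q>q^*$.*

*If $q=q^*$, there are $P_c,c>0$ such that all minimizers in (5.1) have $M_2=0$ for $0<P<P_c$ and $M_2\ge c$ for $P>P_c$. Moreover, $\Psi$ is not differentiable at $P_c$.*

*Proof.* Formula (6.1) is the minimum of $A_0P^{2\sigma}M^{-\tau}+AM^s$ over $M>0$. The exponent exceeds $1$ exactly if $s>1$.

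Let $q=q^*$ and substitute $M_i=P^{2\sigma/(p+\tau)}N_i$. Then $\Psi(P)=P^{2\sigma p/(p+\tau)}\psi(y)$, where

$$y:=P^{-\frac{2\sigma(p-1/r)}{p+\tau}},\qquad \psi(y):=\min_{N_1,N_2\ge0}\ A_0(N_1+N_2)^{-\tau}+A_1N_1^p+yA_2N_2^{1/r}.$$

Let $\psi_\infty$ be the minimum under the restriction $N_2=0$, and put

$$y_c:=\sup_{N_1\ge0,\ N_2>0}\frac{\psi_\infty-A_0(N_1+N_2)^{-\tau}-A_1N_1^p}{A_2N_2^{1/r}} .$$

The numerator is positive for $N_1=0$ and large $N_2$, and it can be positive only for bounded $N_1$. It is at most $\psi_\infty$ and at most $A_1((N_1+N_2)^p-N_1^p)$. Since $r>1$, the positive part of the quotient tends to zero uniformly as $N_2\to0$ or $N_2\to\infty$. Hence $y_c\in(0,\infty)$ is attained at some $(N_1^c,N_2^c)$ with $N_2^c>0$, and this pair is a minimizer for $y=y_c$.

For $y>y_c$, every minimizer has $N_2=0$, and $\psi(y)=\psi_\infty$. For $y<y_c$, adding the optimality inequalities at $y$ and $y_c$ shows that every minimizer has $N_2\ge N_2^c$. Moreover, $\psi(y)\le\psi_\infty-(y_c-y)A_2(N_2^c)^{1/r}$ for $y<y_c$. The claims follow with $P_c$ corresponding to $y_c$. ∎

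For $\sigma=1$ and $p=q=2$ we have $c_1=\pi^2/4$. With $\eta=\eta_0\gamma^{-1/2}$ the limit is

$$\Psi(P)=\frac32\,|D|^{-1/3}\Big(\frac{\pi\sqrt{\eta_0}}4\,P\Big)^{4/3}. \tag{6.2}$$

Two settings proposed in [11] also fall under our results. In [11, Lemma 6.3], $d=2$, $\sigma=\frac78$, $p=8$ and $q=2$. Here fixed $\eta$ leads to $\rho\equiv-1$, whereas $\eta\sim\gamma^{-3/32}$ leads to a multiple of $P^{8/5}$. The endpoint $\sigma=\frac12$ of [11, Lemma 6.4], with $\eta\sim1/\log\gamma$, leads to a multiple of the perimeter.

*Remark 6.2.* Let $\sigma=1$ and let $D$ be a rectangle or a box. Up to rotation, its tangent cones are $(0,\infty)^i\times\mathbb R^{d-i}$ with $0\le i\le d$. Even reflection shows that their constants are at most $2^{i(r-1)}K(\mathbb R^d)$. Radial test functions, which suffice for $K(\mathbb R^d)$ by Schwarz symmetrization, give equality. Hence the point $x_0$ in Theorem 5.2 is a vertex whenever $M_2>0$. For $d=2$, $p=2$ and $q>4$, the scaling is $\eta\sim\gamma^{-2/q}$ and $\Psi$ is a multiple of $P^{4/(q+2)}$.

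## 7. Discretization of the density.

In this section $j$ is evaluated exactly, and only $\rho$ is discretized. We first consider the continuous elements discussed in [11, Remark 7.1].

**Corollary 7.1** (Continuous elements). *In the setting of Theorem 5.1, let $q<q^*$ and let $D$ be a polytope with shape regular simplicial meshes of size $h_k=o(\gamma_k^{-1/p})$. Then Theorem 5.1 remains true if $Y_{ad}$ is restricted to continuous piecewise linear functions.*

*Proof.* Only (ii) needs a proof, and there $v_k=0$. Replace $\varphi_k$ by its nodal interpolant, which takes values in $[-1,1]$. The error $e_k$ is supported in a layer of volume $O(\varepsilon_k)$, with $|e_k|\le Ch_k^2/\varepsilon_k^2$ and $|\nabla e_k|\le Ch_k/\varepsilon_k^2$. Thus $\|e_k\|_{L^1}=o(\varepsilon_k)$. Interpolation between $L^2$ and $H^1$ gives $[e_k]_D^2\le C(h_k/\varepsilon_k)^{4-2\sigma}\varepsilon_k^{-\tau}$. The bounds of Lemma 3.3 are therefore preserved. ∎

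The computations in [11, Section 7.2] use piecewise constant densities on a uniform grid of size $h$. The seminorm has an order $\sigma_0\in(0,\frac12)$, and its kernel is cut off radially at a fixed multiple of $h$. For a box $D$ it takes the form

$$|\rho|_{\kappa,\sigma_0}^2=h^{2-2\sigma_0}\sum_{z\in\mathbb Z^d\setminus\{0\}}I_z\int|\Delta_z\rho|^2\,dx,\qquad \Delta_z\rho:=\frac{\rho(\cdot+hz)-\rho}h ,$$

where the integral is over all $x$ with $x,x+hz\in D$. The weights $I_z\ge0$ are independent of $h$, and only finitely many are nonzero. They are positive for the coordinate vectors and invariant under the symmetries of the cube. Hence $\sum_zI_z\,z\otimes z$ is a positive multiple $\bar I$ of the identity.

If the grid resolves the interface, this scheme has the $H^1$-limit (6.2), although $\sigma_0<\frac12$. For $q=2$ the $L^2$-part of the norm is constant on the sphere, and we drop it.

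**Theorem 7.2** (Piecewise constant elements). *Let $D$ be a box, $0<V<|D|$, $p=q=2$, and let $j$ be as in Assumption 1. Suppose that*

$$\gamma_k\to\infty,\qquad h_k\sqrt{\gamma_k}\to0,\qquad \bar I\,h_k^{2-2\sigma_0}\eta_k\sqrt{\gamma_k}\to\eta_0\in(0,\infty).$$

*Consider $j+\gamma_k\Upsilon_2+\frac{\eta_k}2|\cdot|_{\kappa,\sigma_0}^2$ on the piecewise constant densities that satisfy the volume and sphere constraints. Then assertions (i)–(iii) of Theorem 5.1 hold, with $\Psi$ given by (6.2).*

*Proof.* Put $\varepsilon_k:=\gamma_k^{-1/2}$ and $[\rho]_h^2:=\bar I^{-1}\sum_zI_z\int|\Delta_z\rho|^2$. The regularization term is $\frac12(\eta_0+o(1))\varepsilon_k[\rho]_h^2$. For $q\le p$, the proof of Theorem 5.1 uses only that the seminorm decreases under truncation and that Lemmas 3.2 and 3.3 hold. It suffices to verify these lemmas, with $\sigma=1$, for $[\cdot]_h$.

For Lemma 3.3, sample $\varphi_k$ at the cell centers. In a layer of volume $O(\varepsilon_k)$ the values change by $O(h_k/\varepsilon_k)$, and the difference quotients equal $z\cdot\nabla\varphi_k+O(h_k/\varepsilon_k^2)$. Both bounds are preserved.

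For Lemma 3.2, fix $\delta\in(0,1)$. Let $\Theta_\delta$ be the odd primitive of the function that equals $\sqrt W$ on $[-1+\delta,1-\delta]$ and zero elsewhere. Distinguishing small and large $|s-t|$, we find

$$|\Theta_\delta(s)-\Theta_\delta(t)|^2\le|s-t|^2\big((1+\delta)W(t)+C_\delta|s-t|^2\big).$$

Thus $|\Delta_z\Theta_\delta(\varphi_k)|\le|\Delta_z\varphi_k|\,W_{k,z}^{1/2}$, where

$$W_{k,z}:=(1+\delta)W(\varphi_k)+C_\delta h_k^2|\Delta_z\varphi_k|^2 .$$

If $I_z>0$, the second term has integral $O(h_k^2/\varepsilon_k)=o(\varepsilon_k)$. Taking coordinate vectors for $z$ and using the Cauchy–Schwarz inequality, we see that $\Theta_\delta(\varphi_k)$ is bounded in $BV(D)$. Since $\int W(\varphi_k)\to0$, a subsequence of $(\varphi_k)$ converges in $L^1(D)$ to some $\chi_\Omega$.

For $X\in C_c^\infty(D)^d$ with $|X|\le1$, the Cauchy–Schwarz inequality also gives

$$\frac1{\bar I}\sum_zI_z\int(z\cdot X)\,\Delta_z\Theta_\delta(\varphi_k)\le[\varphi_k]_h\Big((1+\delta)\int_DW(\varphi_k)+o(\varepsilon_k)\Big)^{1/2}.$$

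The left-hand side converges to $-\int_D\Theta_\delta(\chi_\Omega)\operatorname{div}X$. The supremum over $X$ yields $2\Theta_\delta(1)P(\Omega)\le((1+\delta)LM)^{1/2}$. Letting $\delta\to0$, we obtain $LM\ge c_1P(\Omega)^2$. ∎

The hypotheses of Theorem 7.2 imply $\eta_kh_k^{1-2\sigma_0}\to\infty$. They do not cover mesh refinement with fixed $\eta$.

## 8. Conclusion and Outlook.

The sphere constrained relaxation does not need a control space that contains jumps. Under Assumption 1 and with $\eta$ coupled to $\gamma$ by (2.3), it approximates a binary problem that is regularized by an explicit function of the perimeter. The exponents $p$ and $q$ do not affect the limit for fixed $\eta$ in [11], but here they determine its form. For $\sigma>\frac12$, choosing $q<q^*$ rules out concentration of the overshoot, while $q>q^*$ forces it for every nontrivial limit design.

Our results concern global solutions. The behavior of stationary points near $q=q^*$, regularization of order $\sigma>1$, and meshes that resolve the interface but not the spike remain to be studied.
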